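\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Redistribution on Networks: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhao and Chen state that their network-based redistribution mechanism (NRM) is individually rational, incentive compatible, non-deficit, asymptotically budget-balanced, and at least as efficient as an auction among the owner's neighbours. As printed, this is false: budget balance fails on trees, and the first two properties fail on graphs. We give a short proof of the corrected theorem from one formula for the rebates. It covers NRM on trees, and NRM run on the dominator tree of any graph. Budget balance holds when bids are bounded and the two leading branches at each step have a vanishing share of the agents, as the original proof tacitly assumes. We then keep the winner and price of NRM and replace its rebates by a telescoping sum. A still shorter proof gives all five properties on all graphs, with budget balance along every growing network with bounded bids. With this winner and the other properties, the convergence cannot be uniform over networks.
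\end{abstract}

\section{Introduction}

An owner who gives away an item may use an auction to learn who values it most, although she has no use for the revenue. A redistribution mechanism returns the revenue as rebates without disturbing the bidders' incentives. The standard example is the Cavallo mechanism~\cite{cavallo}. On a social network the task is harder, since most bidders hear of the item only if their competitors invite them.

Zhang, Zhao and Chen~\cite{zzc} designed the network-based redistribution mechanism (NRM) for this task. Their main result (Theorems 4.2--4.6 for trees, and the corollary of their Section 5 for graphs) says that NRM is individually rational (IR), incentive compatible (IC), non-deficit (ND), asymptotically budget-balanced (ABB), and at least as efficient as the Cavallo mechanism among the owner's neighbours. Their proof of IC sorts the agents into four roles and follows each role through two kinds of deviation.

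In this paper we show that the roles are unnecessary. Each agent faces either no offer or an offer at a fixed price, and she can influence neither. It only remains to inspect her rebate. This also reveals that the printed statement needs correction, so we cannot prove it verbatim. We prove it for NRM with the corrections made explicit, and then for all graphs, with no condition on their shape, under a simpler rebate rule.

Several ingredients come from earlier work. Passing the item along the cut-points that lead to the highest bidder is due to Li et al.~\cite{idm}. The winner and price used throughout are those of~\cite{zzc}. Our Lemma~\ref{lem:ic} is an instance of the easy direction of the characterization of IC diffusion auctions by Li, Hao and Zhao~\cite{lhz}, and we prove it directly. The closest later work is by Gu et al.~\cite{gu}, who redistribute over the dominator tree by a different, recursive sharing rule. Their ABB theorem assumes that every branch contains a vanishing fraction of the agents.

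Our telescoping rebates use the familiar device of marginal contributions along an order. Exploration orders appear in diffusion auctions in~\cite{fang,pdm}. Ours is a deterministic form of the generalized breadth-first map of~\cite{pdm}, where it is observed that an agent cannot affect who precedes her. Naroditskiy et al.~\cite{online} studied revenue monotonicity and rebates for agents who arrive over time. We have not found the rebate rule of Section~\ref{sec:graphs} in this literature.

The contributions are as follows. First, we give counterexamples to the printed claims of ABB on trees and of IR and IC on graphs. Second, we derive IR, IC, ND, the efficiency bound and the exact surplus of NRM on trees from the fixed-offer observation and one rebate formula. ABB follows for bounded bids under the branch-size condition left implicit in~\cite{zzc}. The same holds on graphs when NRM is run on the dominator tree. Third, with telescoping rebates we obtain all five properties on all graphs, where ABB refers to growing networks with bounded bids (Theorem~\ref{thm:main}). That proof needs only Lemmas~\ref{lem:fixed}, \ref{lem:ic} and~\ref{lem:mono}, each a few lines long.

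Section~\ref{sec:pre} fixes the model. Section~\ref{sec:nrm} recalls NRM and gives the counterexamples. Section~\ref{sec:trees} treats trees and shows that, with the winner of NRM, uniform budget balance is incompatible with IR, IC and ND. Section~\ref{sec:graphs} treats graphs.

\section{Preliminaries}\label{sec:pre}

An owner $o$ has one item and a nonempty set $r_o$ of neighbours. Agents carry fixed, distinct positive integers as IDs. Agent $i$ has a valuation $v_i\ge0$ and a neighbour set $r_i$. She reports a bid $\hat v_i\ge0$ and invites a set $\hat r_i\subseteq r_i$. The owner invites $r_o$.

The \textbf{generated graph} $G$ has the invitations as directed edges. Its vertices are $o$ and the finite set $V$ of agents reachable from $o$, together with their bids.\footnote{This is the convention of~\cite{gu}, and it matches the description of descendants in~\cite{zzc}. The displayed definition in~\cite{zzc} also retains unused links between participants. The two agree for our purposes on trees, and whenever all neighbours are invited, as in our counterexamples.} We write $n=|V|$. For generated graphs $H$ and $G$, we write $H\subseteq G$ if all agents and edges of $H$ occur in $G$, with the same bids.

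A mechanism maps $G$ to allocations $\pi_i\in\{0,1\}$ with $\sum_i\pi_i\le1$ and to payments $p_i$. Both are zero outside $V$. Agent $i$ has utility $u_i=\pi_iv_i-p_i$, and the \textbf{surplus} is $S(G)=\sum_ip_i$.

\begin{definition}
A mechanism is \textbf{IR} if bidding $v_i$ gives $u_i\ge0$, whatever $i$ invites and the others report. It is \textbf{IC} if reporting $(v_i,r_i)$ maximizes $u_i$, whatever the others report. It is \textbf{ND} if always $S(G)\ge0$. It is \textbf{neighbour-efficient} if there is always a winner whose bid is at least every bid in $r_o$.
\end{definition}

The Cavallo mechanism among $r_o$ selects the highest bidder of $r_o$, so the last property is exactly the efficiency claim of~\cite{zzc}.

In~\cite{zzc}, ABB asks that for every profile the surplus tend to zero as the number of participants tends to infinity. The manner of taking the limit is not specified, and we distinguish two readings.

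\begin{definition}\label{def:abb}
A mechanism is \textbf{ABB} if $S(G^m)\to0$ for every chain $G^1\subseteq G^2\subseteq\cdots$ whose size tends to infinity and whose bids have a common upper bound. It is \textbf{uniformly ABB} if the same holds without requiring the graphs to be nested.
\end{definition}

Some restriction on bids is needed even for the Cavallo mechanism without a network, whose surplus is $2/n$ times the gap between the second and third highest bids.

\begin{definition}
An agent $i$ is an \textbf{ancestor} of an agent $j\ne i$, and $j$ a \textbf{descendant} of $i$, if every path from $o$ to $j$ visits $i$. All agents are descendants of $o$.
\end{definition}

It is classical that this is the descendant relation of a tree on $V\cup\{o\}$ rooted at $o$, the \textbf{dominator tree}~\cite{lt}. If the network is a tree, the dominator tree is the generated tree itself. The words parent, child and sibling refer to the dominator tree. We use the following notation.
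\begin{itemize}
\item The \textbf{branch} $V_i$ consists of $i$ and her descendants, and $V_o=V$.
\item $n_i=|V_i|$, and $n_X=\sum_{k\in X}n_k$.
\item $M(D)$ is the highest bid in $D$. Empty maxima are $0$, and $t^+=\max(t,0)$.
\item $q_i=M(V\setminus V_i)$ is the \textbf{price} of $i$. In particular $q_o=0$.
\end{itemize}

\section{NRM in Social Networks}\label{sec:nrm}

We restate Algorithm 1 of~\cite{zzc}, separating its auction from its rebates.

\begin{framed}
\noindent\textbf{Network-based Redistribution Mechanism}
\begin{enumerate}
\item \emph{Auction.} Let $h$ be a highest bidder, and let $o=a_0,a_1,\dots,h$ be the path to $h$ in the dominator tree. The winner $w=a_\ell$ is the first agent on it with $\hat v_w\ge q_w$.
\item \emph{Rebates.} For $j=1,\dots,\ell$, put $x=a_{j-1}$. Let $X_j$ consist of $a_j$ and those neighbours of $x$ in $G$ who are one step farther from $o$ than $x$ is. For $k\in X_j$, let $h'$ be a highest bidder outside $V_k$. If $h'$ exists and lies in the branch of a child $a'$ of $x$, put
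\[
S_{-k}=M\bigl(V\setminus(V_k\cup V_{a'})\bigr)-q_x .
\]
Otherwise put $S_{-k}=0$. Set $R_k=\frac{n_k}{n_{X_j}}S_{-k}$. All other rebates are $0$.
\item \emph{Payments.} Agent $i$ pays $p_i=\pi_iq_i-R_i$.
\end{enumerate}
\end{framed}

A winner exists because $\hat v_h\ge q_h$. Ties may be broken by any rule that depends only on $G$. On a tree, $X_j$ is the set of children of $a_{j-1}$. The next two propositions identify the parts of the printed theorem that must be changed.

\begin{proposition}\label{prop:abb}
NRM is not ABB, even on trees.
\end{proposition}
\begin{proof}
Let $o$ have just two neighbours, bidding $2$ and $1$, and attach any number of agents bidding $0$ below them. The first neighbour wins at price $1$. Nobody lies outside both branches, so all rebates vanish and $S=1$.
\end{proof}

\begin{proposition}\label{prop:graph}
On general graphs, NRM as printed is neither IC nor IR.
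\end{proposition}
\begin{proof}
Take the edges $o\to a$, $o\to b$, $a\to c$, $a\to g$ and $b\to g$. Then $V_a=\{a,c\}$, and the other branches are singletons.

Let $(v_a,v_b,v_c,v_g)=(8,6,0,7)$. Under truthful reports, $a$ wins, $X_1=\{a,b\}$ and $u_g=0$. If $g$ bids $9$, she wins at price $8$, with $X_1=\{a,b,g\}$ and $S_{-g}=6$. Her utility becomes $7-8+6/4>0$.

Now let $(v_a,v_b,v_c,v_g)=(0,0,2,1)$, reported truthfully. Then $q_a=1$, the winner is $c$, and $X_2=\{c,g\}$. Since $S_{-g}=M(\{a,b\})-q_a=-1$, we get $u_g=-1/2$.
\end{proof}

In both examples, $X_j$ fails to be the set of children of $a_{j-1}$. Section~\ref{sec:graphs} shows that using that set is enough to restore IR and IC.

\section{Redistribution Mechanism in Trees}\label{sec:trees}

We begin with two lemmas about the auction. They hold on all graphs.

\begin{definition}
An agent $i\in V$ is \textbf{open} if every ancestor $j$ of $i$ has $\hat v_j<q_j$.
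\end{definition}

\begin{lemma}\label{lem:fixed}
The report of $i$ does not affect whether she participates or who her ancestors are. If $j$ is $i$ or an ancestor of $i$, it does not affect $V\setminus V_j$ or $q_j$. Hence it does not affect whether $i$ is open.
\end{lemma}
\begin{proof}
A simple path from $o$ to $i$ uses no invitation of $i$. The set $V\setminus V_j$ consists of the agents reachable by paths avoiding $j$, and such paths never visit $i$.
\end{proof}

\begin{lemma}\label{lem:ic}
Combine the auction of NRM with payments $p_i=\pi_iq_i-R_i$, where each $R_i$ is nonnegative, independent of $\hat v_i$, and nondecreasing in $\hat r_i$. The resulting mechanism is IR, IC and neighbour-efficient.
\end{lemma}
\begin{proof}
A winner is open and bids at least her price. Conversely, if $i$ is open and $\hat v_i>q_i$, then $h\in V_i$, so $i$ wins.

Write $u_i=\pi_i(v_i-q_i)+R_i$ and apply Lemma~\ref{lem:fixed}. If $i$ is not open, the first term is $0$ under every report. If she is open, it is at most the constant $(v_i-q_i)^+$, with equality whenever $\hat v_i=v_i$. Thus a truthful bid makes both terms nonnegative, and the report $(v_i,r_i)$ maximizes both.

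Finally, a neighbour of $o$ other than $w$ lies outside $V_w$, so her bid is at most $q_w\le\hat v_w$.
\end{proof}

Now let the network be a tree. The \textbf{excess} of an agent $k$ with parent $x$ is
\[
e_k=\bigl(M(V_k)-q_x\bigr)^+ .
\]
For a set $D$ of siblings, let $e^{(t)}_D$ be the $t$-th largest excess in $D$, counted with multiplicity, or $0$ if $|D|<t$. The next lemma expresses every rebate without reference to the highest bidder or the winner.

\begin{lemma}\label{lem:form}
For $j\le\ell$ we have $q_{a_j}-q_{a_{j-1}}=e^{(2)}_{X_j}$. An agent who is not open gets no rebate. An open agent $k$, whose parent has the set of children $X$, gets
\begin{equation}\label{eq:rebate}
R_k=\frac{n_k}{n_X}\,e^{(2)}_{X\setminus\{k\}} .
\end{equation}
\end{lemma}
\begin{proof}
Let $x=a_{j-1}$ and $X=X_j$ with $j\le\ell$. Either $x=o$ or $\hat v_x<q_x$, so for every $Y\subseteq X$,
\[
M\Bigl(V\setminus\bigcup_{y\in Y}V_y\Bigr)-q_x=\max_{k\in X\setminus Y}e_k .
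\]
Agent $a_j$ has the largest excess in $X$, so $Y=\{a_j\}$ gives the first claim. Let $k\in X$. If $a'$ exists, she has the largest excess in $X\setminus\{k\}$, and $Y=\{k,a'\}$ gives $S_{-k}=e^{(2)}_{X\setminus\{k\}}$. Otherwise no bid outside $V_k$ exceeds $q_x$, and both sides are $0$.

The members of $X_1,\dots,X_\ell$ are open, and nobody else gets a rebate. It remains to see that~\eqref{eq:rebate} gives $0$ for any other open agent $k$. Her parent $x$ is not among $a_0,\dots,a_{\ell-1}$, and $x\notin V_w$ because $k$ is open. So $x$ is off the path to $h$. Hence $q_x=\hat v_h$, and all children of $x$ have excess $0$.
\end{proof}

In words, each step of NRM is a weighted Cavallo mechanism in which the branches bid their excesses. For example, let $o$ have children $a,b,c$ bidding $1,12,6$, and let $a$ have children $d,f,g$ bidding $21,18,15$. The first excesses are $21,12,6$, so $q_a=12$ and the rebates are $4,1,2$. The next excesses are $9,6,3$, so $d$ wins at price $12+6$ and the rebates are $1,1,2$. The surplus is $7$.

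\subsection{Properties of NRM}

The incentive properties can now be read from~\eqref{eq:rebate}.

\begin{theorem}\label{thm:ic}
NRM on trees is IR, IC and neighbour-efficient.
\end{theorem}
\begin{proof}
Agent $k$ cannot affect whether she is open, her parent's price, or her siblings' branches. So her rebate is either always $0$, or a nonnegative constant times $n_k/(n_k+c)$ with $c\ge0$ constant. As $n_k$ is independent of her bid and nondecreasing in her invitations, Lemma~\ref{lem:ic} applies.
\end{proof}

For the budget, let $\lambda_j$ be the total weight $n_k/n_{X_j}$ of the two agents $k\in X_j$ with the largest $M(V_k)$, with $\lambda_j=1$ if $|X_j|=1$. Let $\lambda$ be the largest $\lambda_j$ over the steps with $q_{a_j}>q_{a_{j-1}}$.

\begin{theorem}\label{thm:budget}
On trees, the surplus of NRM satisfies
\[
S=\sum_{j=1}^{\ell}\lambda_j\bigl(e^{(2)}_{X_j}-e^{(3)}_{X_j}\bigr),
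\qquad 0\le S\le\lambda q_w .
\]
Hence NRM is ND, and $S\to0$ along every sequence of trees with bounded bids and $\lambda\to0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:form}, $q_w=\sum_je^{(2)}_{X_j}$ and
\[
S=\sum_{j=1}^{\ell}\sum_{k\in X_j}\frac{n_k}{n_{X_j}}\bigl(e^{(2)}_{X_j}-e^{(2)}_{X_j\setminus\{k\}}\bigr).
\]
The bracket equals $e^{(2)}_{X_j}-e^{(3)}_{X_j}$ for the two leading agents and $0$ for the rest. This gives the identity, and the bounds follow from $0\le e^{(3)}_{X_j}\le e^{(2)}_{X_j}$.
\end{proof}

The proof of ABB in~\cite{zzc} ends by equating the limit of each summand $\lambda_j(e^{(2)}_{X_j}-e^{(3)}_{X_j})$ with zero. That is where it assumes small branches. Proposition~\ref{prop:abb} shows that some such assumption is necessary.

\subsection{Budget-Balance Impossibility}

One might hope that other payments would make the surplus small on all large networks at once. This cannot be done without changing the winner.

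\begin{proposition}\label{prop:imp}
No IR, IC and ND mechanism that selects the winner of NRM on trees is uniformly ABB.
\end{proposition}
\begin{proof}
We use two facts about truthful profiles. By IR and ND, the utilities are nonnegative and sum to at most the winner's valuation. By IC, raising one agent's valuation by $\delta$ raises her utility by an amount in $[0,\delta]$, and by $0$ if she loses at the higher valuation.

Let $n\ge4$ and $\varepsilon=1/(6n)$. Attach to $o$ a leaf $z$ of valuation $\varepsilon$ and a path of $n-3$ agents of valuation $0$. Attach two leaves $y,y'$ of valuation $1$ to the end of the path. One of $y,y'$ wins. We bound every utility by $3\varepsilon$.
\begin{itemize}
\item A path agent would win if her valuation were $\varepsilon$, so her utility is at most $\varepsilon$.
\item If $v_z$ were $0$, the first path agent would win and all utilities would vanish. So $u_z\le\varepsilon$.
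\item If $v_y$ were $0$, then $y'$ could win by bidding $2\varepsilon$, paying at most $2\varepsilon$ by IR. By IC her utility would be at least $1-2\varepsilon$, leaving at most $2\varepsilon$ for $y$. Since $y$ still loses at valuation $1-\varepsilon$, we get $u_y\le3\varepsilon$. The same holds for $y'$.
\end{itemize}
Therefore $S=1-\sum_iu_i\ge1-3n\varepsilon=1/2$ for every $n$.
\end{proof}

\section{Redistribution Mechanism in Graphs}\label{sec:graphs}

We first repair NRM itself. To run NRM \emph{on the dominator tree} means to take for $X_j$ the set of children of $a_{j-1}$, with all branches computed in that one tree. This changes neither the winner nor her price, and it changes nothing on trees.

\begin{corollary}\label{cor:graph}
The conclusions of Theorems~\ref{thm:ic} and~\ref{thm:budget} hold on all graphs for NRM run on the dominator tree.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:form} and Theorem~\ref{thm:budget} concern one fixed tree, so they apply unchanged. We check the hypothesis of Lemma~\ref{lem:ic} for an open agent $k$ with parent $x$. By Lemma~\ref{lem:fixed}, her report affects neither $q_x$ nor the set $W=V_x\setminus(V_k\cup\{x\})$, which is partitioned by her siblings' branches. Her bid therefore does not enter~\eqref{eq:rebate}.

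If she withdraws invitations, paths are only lost. So $n_k/(n_k+|W|)$ does not increase. Also, every descendant relation within $W$ persists, so her siblings' branches can only merge. Merging cannot raise the second largest excess. Thus $R_k$ does not increase.
\end{proof}

It remains to remove the condition $\lambda\to0$. Let $P(G)=q_w$ be the winner's price in $G$, with $P=0$ when there are no agents. We need only one more property of the auction.

\begin{lemma}\label{lem:mono}
If $H\subseteq G$, then $P(H)\le P(G)$.
\end{lemma}
\begin{proof}
We may assume that $H$ has an agent. Let $y$ win in $H$ and $w$ win in $G$. If $y$ lies outside the branch of $w$ in $G$, then $P(H)\le\hat v_y\le P(G)$.

Otherwise every path from $o$ to $y$ visits $w$, in $G$ and hence in $H$. Paths avoiding $w$ in $H$ are also paths in $G$, so the price of $w$ in $H$ is at most $P(G)\le\hat v_w$. As $y$ is open in $H$, agent $w$ cannot be her ancestor there. So $w=y$ and $P(H)\le P(G)$.
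\end{proof}

The price thus rises as the network is explored. We hand each increase to the next agent explored, who has had no influence on it.

\begin{framed}
\noindent\textbf{NRM with Telescoping Rebates}
\begin{enumerate}
\item Choose the winner by the auction of NRM.
\item List the agents as $i_1,\dots,i_n$, where $i_t$ has the smallest ID among the unlisted agents invited by one of $o,i_1,\dots,i_{t-1}$.
\item Let $G[t]$ be the subgraph induced by $o,i_1,\dots,i_t$. Put $P_t=P(G[t])$ and $P_{-1}=P_0=0$.
\item Set $R_{i_t}=P_{t-1}-P_{t-2}$, and charge $p_i=\pi_iq_i-R_i$.
\end{enumerate}
\end{framed}

Every agent of $G[t]$ is reachable within $G[t]$, so $P_t$ is well defined. In the example of Section~\ref{sec:trees}, with IDs in alphabetical order, $P_1,\dots,P_6$ are $0,1,6,12,18,18$. The rebates are $0,0,1,5,6,6$, and the surplus is $0$.

\begin{theorem}\label{thm:main}
On all graphs, NRM with telescoping rebates is IR, IC, ND and neighbour-efficient. It is also ABB: its surplus tends to zero along every chain of graphs with bounded bids whose size tends to infinity.
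\end{theorem}
\begin{proof}
The rebates are nonnegative by Lemma~\ref{lem:mono}. An agent's position $t$ and the graph $G[t-1]$ are determined before her report is read, so her rebate is independent of her report. Lemma~\ref{lem:ic} gives IR, IC and neighbour-efficiency. The rebates sum to $P_{n-1}$, so
\[
S(G)=P_n-P_{n-1}\ge0 .
\]

Let $G^1\subseteq G^2\subseteq\cdots$ be a chain as in the statement. By Lemma~\ref{lem:mono}, $P(G^m)$ increases to a finite limit $L$. Fix $m$, and let $K$ be the largest ID in $G^m$. Every sufficiently late graph $G$ of the chain contains an ID above $K$. In the list of $G$, such an ID comes after all agents of $G^m$, because while one of these is unlisted, the first unlisted agent on a path to her in $G^m$ is available. Hence $G^m\subseteq G[n-1]$, and
\[
0\le S(G)\le L-P(G^m).
\]
The right-hand side tends to $0$ as $m\to\infty$.
\end{proof}

\section{Conclusion}

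The incentive properties of NRM rest on two facts: an agent cannot change the offer she faces, and her rebate is given by~\eqref{eq:rebate}. The same formula yields the exact surplus. This proves the theorem of~\cite{zzc} once graphs are replaced by their dominator trees and the conditions behind budget balance are stated.

Telescoping rebates keep the winner and the price, and achieve all five properties for growing networks of any shape with bounded bids. By Proposition~\ref{prop:imp}, this convergence cannot be made uniform. These rebates have two drawbacks. They depend on the IDs, and they leave an agent indifferent about inviting, whereas NRM sometimes rewards an invitation strictly. The definition of IC allows such indifference, but it would be interesting to combine strict rewards with budget balance on every growing network.

\end{document}
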